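\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ox}{\bar{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}

\title{Exact Convergence Orders of the Regularized Proximal Newton Method\\ in Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This paper determines the worst-case local convergence orders of the proximal Newton method whose Hessian is regularized by the $\rho$th power of the residual. The problem is composite and convex, the Hessian of the loss is $p$-H\"older continuous, and the subgradient mapping is metrically $q$-subregular. For all $p,q\in(0,1]$ and $\rho>0$ we find when the R-order of the iterates, the Q-order of the distance to the solution set, and the Q-order of the residual are guaranteed to exceed one, and we compute their exact values. The last of them is $q(1+p)-|\rho-pq|$. For Lipschitzian Hessians, the threshold on $q$ for Q-superlinear convergence of the distance is $(1+\sqrt{21})/10$. The convergence proofs use the fact that the kernel of the Hessian is constant on the solution set. The matching examples have at most four variables and use exact Hessians and exact subproblem solutions. They also show that the structural assumption in the known superlinear convergence theorem for non-Lipschitzian Hessians cannot be dropped.

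\section{Introduction}

This paper deals with composite optimization problems of the form
\begin{equation}\label{prob}
\min_{x\in\R^n}\;F(x):=f(x)+g(x),
\end{equation}
where the {\em loss function} $f$ is convex and smooth, while the {\em regularizer} $g$ is convex and may take infinite values. We denote the solution set by $\X$ and measure optimality by the {\em prox-gradient mapping} $\G(x):=x-\Prox_g(x-\nabla f(x))$.

Without strong convexity, solutions may be nonisolated, and the subproblem of the proximal Newton method \cite{LSS} may have no minimizer. The {\em regularized proximal Newton method} therefore takes as $x^{k+1}$ an approximate solution to
\begin{equation}\label{sub}
\min_{x\in\R^n}\;\ip{\nabla f(x^k)}{x-x^k}+\tfrac12\ip{H_k(x-x^k)}{x-x^k}+g(x),\qquad H_k:=B_k+\alpha_kI,
\end{equation}
where $B_k$ is a symmetric positive semidefinite approximation of $\nabla^2f(x^k)$ and
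\begin{equation}\label{alpha}
\alpha_k:=\min\big\{\bar\alpha,\;c\|\G(x^k)\|^\rho\big\}\quad\mbox{with}\quad\bar\alpha,c,\rho>0.
\end{equation}
Fast convergence of such methods under Lipschitzian error bounds was established in \cite{Fischer,LFQY,YZS}. Mordukhovich, Yuan, Zeng, and Zhang \cite{MYZZ} globalized the method and proved two local results of different kinds. If $\nabla^2f$ is Lipschitzian and $\partial F$ is metrically $q$-subregular with $q\in(\frac12,1]$, then the residual converges with Q-order $q+\rho$ for $\rho\in[\frac12,q]$; see \cite[Theorem~4.1]{MYZZ}. If $\nabla^2f$ is only continuous and $q=1$, then the convergence is superlinear for every $\rho\in(0,1)$, provided that
\begin{equation}\label{structure}
f(x)=h(Ax)+\ip{b}{x}\quad\mbox{with a strictly convex }h
\end{equation}
and that $B_k$ has the corresponding form; see \cite[Theorem~5.1]{MYZZ}.

The restriction $\rho\le q$ and the structure \eqref{structure} address the same difficulty. When $\alpha_k$ is small relative to the oscillation of the Hessian, a step can drift along $\X$ much farther than the distance from $x^k$ to $\X$. The first condition excludes this drift, and the second makes it harmless. We ask {\em how much of the structure \eqref{structure} follows from convexity alone, and how much the drift slows the method down when \eqref{structure} is absent}.

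The strongest results known to us are due to Lee and Wright \cite{LW}, who work in the broader setting of generalized equations. For $p$-H\"older Hessians they obtain the Q-order
\begin{equation}\label{LWorder}
\min\big\{q+\rho,\;q(1+p),\;(1+p)(q+pq-\rho)\big\}
\end{equation}
for the residual, and the same expression with $q(1+\rho)$ in place of $q+\rho$ for the distance to $\X$, whenever these numbers exceed one. For $p=1$ and a suitable $\rho$, the distance thus converges Q-superlinearly if $q>(\sqrt{33}-1)/8\approx0.593$. This improves the bound $(\sqrt5-1)/2\approx0.618$ that follows from \cite{LPWY,DK}. Lee and Wright also cover uniformly continuous Hessians when $\alpha_k$ decays slowly enough, and they show that approximate Hessians satisfying the Dennis--Mor\'e condition can destroy superlinear convergence.

Our {\em standing assumptions} are as follows.

\begin{assumption}\label{standing}
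\begin{itemize}
\item[\bf(i)] The function $f\colon\R^n\to\R$ is convex and twice continuously differentiable, and $\nabla f$ is Lipschitz continuous.
\item[\bf(ii)] The function $g\colon\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous, convex, and continuous relative to its domain.
\item[\bf(iii)] The set $\X$ is nonempty.
\end{itemize}
\end{assumption}

Given $p,q\in(0,1]$ and $\rho>0$, put
\[
\beta:=q(1+p),\quad\gamma:=q(1+2p)-\rho,\quad\sigma_1:=\frac{\beta+\gamma}{2},\quad\sigma_2:=\frac{2\gamma}{1+q},\quad\sigma:=\min\{\sigma_1,\sigma_2\},
\]
and define
\begin{equation}\label{orders}
\tau_R:=\min\{q+\rho,\sigma\},\qquad\tau_D:=\min\{q(1+\rho),\sigma\},\qquad\tau_G:=\min\{q+\rho,\gamma\}.
\end{equation}
The {\em main contributions} of the paper are the following.

\begin{itemize}
\item[\bf(1)] We prove that $\tau_R$, $\tau_D$, and $\tau_G$, whenever they exceed one, are guaranteed values of the R-order of the iterates, the Q-order of the distance to $\X$, and the Q-order of the residual, respectively. For $\rho\le pq$ these guarantees agree with \cite{LW}. For $\rho>pq$, where the drift occurs, $\tau_G$ is strictly larger than \eqref{LWorder}.

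\item[\bf(2)] We prove that all three orders are {\em exact}, and that no order above one can be guaranteed when the corresponding number is at most one. For $p=1$, the threshold for Q-superlinear convergence of the distance is therefore $(1+\sqrt{21})/10\approx0.558$. For $p=\rho=1$, an R-order above one is guaranteed exactly when $q>3/5$, whereas \eqref{LWorder} requires $q>3/4$.

\item[\bf(3)] We show that the structure \eqref{structure} {\em cannot be dropped} from \cite[Theorem~5.1]{MYZZ}. For $q=1$ and $p<1$, the method is superlinear if $\rho<2p$ and can be exactly linear if $\rho>2p$, even with exact Hessians. Moreover, no nondecreasing function of the residual can replace \eqref{alpha} so as to give Q-superlinear convergence for all continuous Hessians.
\end{itemize}

Section~\ref{sec:pre} collects preliminaries and describes the Hessian on the solution set. Section~\ref{sec:up} establishes the orders \eqref{orders}. Section~\ref{sec:real} constructs convex problems on which the method follows a prescribed sequence. This construction is applied in Section~\ref{sec:sharp} to prove exactness and in Section~\ref{sec:nonlip} to study non-Lipschitzian Hessians.

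\section{Preliminaries from Convex and Variational Analysis}\label{sec:pre}

We use Euclidean norms and denote by $\delta_\Omega$ the indicator function of a set $\Omega$. Both $a\lesssim b$ and $a=O(b)$ mean that $a$ is bounded in norm by a constant multiple of $b$, the constant being independent of the iterate. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{definition}
Let $\ox\in\X$, $p\in[0,1]$, and $q\in(0,1]$. The mapping $\partial F$ is {\sc metrically $q$-subregular} at $(\ox,0)$ if $\dist(x;\X)\lesssim\dist(0;\partial F(x))^q$ for $x$ near $\ox$. Problem \eqref{prob} is {\sc of class $\CC(p,q)$} at $\ox$ if, in addition, $\nabla^2f$ is $p$-H\"older continuous around $\ox$. For $p=0$ the latter means continuity.
\end{definition}

The following facts are contained in \cite[Propositions~2.1 and 2.3--2.5]{MYZZ}, which draw on \cite{DL,MO}.

\begin{proposition}\label{known}
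Let $\ox\in\X$ and $q\in(0,1]$.
\begin{itemize}
\item[\bf(i)] The mapping $\G$ is Lipschitz continuous, vanishes exactly on $\X$, and satisfies $\|\G(x)\|\le\dist(0;\partial F(x))$.
\item[\bf(ii)] The mapping $\partial F$ is metrically $q$-subregular at $(\ox,0)$ if and only if $\dist(x;\X)^{1+1/q}\lesssim F(x)-F(\ox)$ near $\ox$. In this case $\dist(x;\X)\lesssim\|\G(x)\|^q$ near $\ox$.
\end{itemize}
\end{proposition}

Moving an affine function from $f$ to $g$, or adding a constant to $g$, changes neither $\G$ nor the method. Since $-\nabla f(\ox)\in\partial g(\ox)$, we may thus assume that $f$ and $g$ are nonnegative and vanish at $\ox$. Then
\begin{equation}\label{normal}
f(z)=g(z)=0,\quad\nabla f(z)=0,\quad0\in\partial g(z)\quad\mbox{for all }z\in\X.
\end{equation}
The constancy of $\nabla f$ on $\X$ is classical \cite{Mang}. The next proposition is its second-order counterpart, and it is the part of \eqref{structure} that convexity provides. It is an elementary relative of known results on the rank of a Hessian along flat directions; cf.\ \cite{HN}.

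\begin{proposition}\label{kernel}
The subspace $N:=\ker\nabla^2f(z)$ does not depend on $z\in\X$, and $\X-\X\subset N$. If $\Pi$ is the orthogonal projector onto $N^\perp$, then there is $\mu>0$ such that $\nabla^2f(z)\succeq\mu\Pi$ for all $z\in\X$ near $\ox$.
\end{proposition}
\begin{proof}
Take $z,z'\in\X$, $w\in\ker\nabla^2f(z)$, and $\lambda\in(0,1)$, and put $z_\lambda:=\lambda z+(1-\lambda)z'\in\X$. By convexity and \eqref{normal},
\[
0\le f(z_\lambda+\lambda tw)\le\lambda f(z+tw)=o(t^2)\quad\mbox{as }t\to0.
\]
Hence $\ip{\nabla^2f(z_\lambda)w}{w}=0$. Letting $\lambda\downarrow0$ and using positive semidefiniteness, we get $\nabla^2f(z')w=0$. Thus the kernels coincide. Since $f$ vanishes on $[z,z']$, we also have $z'-z\in N$. The last assertion follows by continuity, because $\nabla^2f(\ox)$ is positive definite on $N^\perp$.
\end{proof}

\section{Local Convergence Orders under Metric $q$-Subregularity}\label{sec:up}

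Put $d^k:=x^{k+1}-x^k$ and $r_k:=\dist(x^k;\X)$. The accuracy of $x^{k+1}$ in \eqref{sub} is measured by
\[
e_k:=x^{k+1}-\Prox_g\big(x^{k+1}-\nabla f(x^k)-H_kd^k\big).
\]
Fix $C_1,\nu\ge0$ and $\varrho\ge\min\{\rho,p\}$. We call $\{x^k\}$ a {\em Newton sequence} if, for all $k$,
\begin{equation}\label{inexact}
\|B_k-\nabla^2f(x^k)\|\le C_1r_k^p\quad\mbox{and}\quad\|e_k\|\le\nu\|\G(x^k)\|^{1+\varrho}.
\end{equation}
The sequence is {\em exact} if $B_k=\nabla^2f(x^k)$ and $e_k=0$. We always suppose that $x^k\notin\X$, since otherwise the method stops.

With $\Delta:=\rho-pq$ we have the identities
\begin{equation}\label{ident}
q+\rho=\beta+\Delta,\quad\gamma=\beta-\Delta,\quad\sigma_1=\beta-\tfrac12\Delta,\quad\rho\gamma-pq\beta=(\beta-\gamma)(\gamma-pq).
\end{equation}
They give $\tau_G=\beta-|\Delta|$ and $\tau_D\le\tau_R\le\beta$, and also $\tau_G\le\tau_R$ if $\tau_G>0$. Hence $\tau_R>1$ as soon as any of the numbers \eqref{orders} exceeds one. In that case
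\begin{equation}\label{conseq}
\beta>1\quad\mbox{and}\quad\gamma>(1+q)/2\ge pq.
\end{equation}

The following lemma analyzes one step. Its first estimate is obtained as in \cite{YZS,MYZZ,LW}. For the other two we treat $N$ and $N^\perp$ separately. Such splittings appear in \cite{FY} for the Levenberg--Marquardt method and in \cite{Yen}, where the kernel of the Hessian is assumed to be constant everywhere.

\begin{lemma}\label{onestep}
Let \eqref{prob} be of class $\CC(p,q)$ at $\ox$ with $p,q\in(0,1]$, let $\tau_R>1$, and put $\omega:=\min\{1,\gamma/q-p\}>0$. If an iterate $x^k$ of a Newton sequence is sufficiently close to $\ox$, then
\[
\|d^k\|\lesssim r_k^\omega,\qquad r_{k+1}\lesssim(\alpha_kr_k)^q+r_k^\sigma,\qquad\|\G(x^{k+1})\|\lesssim\alpha_kr_k+r_k^{\gamma/q}.
\]
\end{lemma}
\begin{proof}
We omit the index $k$ and denote by $\pi$ the projection of $x=x^k$ onto $\X$. Set
\[
E:=\alpha r+r^{1+p},\qquad s:=E/\alpha,\qquad U:=r^ps,\qquad W:=E+\sqrt{EU}.
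\]
Proposition~\ref{known} gives $r^{1/q}\lesssim\|\G(x)\|\lesssim r$. Therefore $\alpha=c\|\G(x)\|^\rho\gtrsim r^{\rho/q}$ and $r\le s\lesssim r^\omega$. By \eqref{inexact},
\begin{equation}\label{Bclose}
\|e\|\lesssim E\quad\mbox{and}\quad\|B-\nabla^2f(\pi)\|\lesssim r^p.
\end{equation}

Let $\tilde x:=x^{k+1}-e$ and $z:=\tilde x-\pi$. The definition of $e$ shows that $\xi:=e-\nabla f(x)-Hd\in\partial g(\tilde x)$. Since $\nabla f(x)=\nabla^2f(\pi)(x-\pi)+O(r^{1+p})$, we have
\[
\xi+Hz=e-He-\nabla f(x)+H(x-\pi)=O(E).
\]
The inclusion $0\in\partial g(\pi)$ yields $\ip{\xi}{z}\ge0$, and so $\ip{Bz}{z}+\alpha\|z\|^2\lesssim E\|z\|$. Consequently,
\begin{equation}\label{energy}
\|z\|\lesssim s,\qquad\ip{Bz}{z}\lesssim Es,\qquad\xi=-Bz+O(E).
\end{equation}
This proves $\|d\|\lesssim s\lesssim r^\omega$ and shows that all the points below are close to $\ox$.

Let $\tilde\pi$ be the projection of $\tilde x$ onto $\X$, and put $w:=\tilde x-\tilde\pi$ and $\tilde r:=\|w\|$. Both $\tilde r$ and $\|\tilde\pi-\pi\|$ are at most $\|z\|$. By Proposition~\ref{kernel} we have $z-w=\tilde\pi-\pi\in N$, and hence
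\begin{equation}\label{Bz}
Bz=\nabla^2f(\pi)w+O(U),\qquad\ip{Bz}{\Pi w}\ge\mu\|\Pi w\|^2-O(U\|\Pi w\|).
\end{equation}
For $w':=w-\Pi w\in N$, the Cauchy--Schwarz inequality for $B$ combined with \eqref{Bclose} and \eqref{energy} gives
\[
|\ip{Bz}{w'}|\le\ip{Bz}{z}^{1/2}\ip{Bw'}{w'}^{1/2}\lesssim\sqrt{EU}\,\tilde r.
\]
Now $g(\tilde x)\le\ip{\xi}{w}=-\ip{Bz}{w}+O(E\tilde r)$ because $g(\tilde\pi)=0$. Inserting the last two estimates and using Young's inequality, we obtain
\[
g(\tilde x)+\|\Pi w\|^2\lesssim U^2+W\tilde r.
\]
Since $\nabla^2f(\tilde\pi)$ also vanishes on $N$, Taylor's formula at $\tilde\pi$ gives $f(\tilde x)\lesssim\|\Pi w\|^2+\tilde r^{2+p}$. Proposition~\ref{known}(ii) then implies
\[
\tilde r^{1+1/q}\lesssim F(\tilde x)\lesssim U^2+W\tilde r+\tilde r^{2+p}.
\]
The last term can be absorbed on the left, since $\beta>1$ and $\tilde r$ is small. As $\|e\|\lesssim W\lesssim W^q$, it follows that
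\begin{equation}\label{rplus}
r_{k+1}\le\tilde r+\|e\|\lesssim U^{2q/(1+q)}+W^q.
\end{equation}

If $\alpha\ge r^p$, then $s\le2r$ and $U\le E\le2\alpha r$, so the right-hand side of \eqref{rplus} is $O((\alpha r)^q)$. If $\alpha<r^p$, then $E\le2r^{\beta/q}$ and $E\le U\le2r^{1+2p}/\alpha\lesssim r^{\gamma/q}$, so it is $O(r^{\sigma_2}+r^{\sigma_1})$. This proves the second estimate.

In both cases $\tilde r\lesssim r$: in the first because $\tilde r\lesssim s$, and in the second because $\sigma>1$. Thus \eqref{energy} and \eqref{Bz} yield
\[
\nabla f(\tilde x)+\xi=\big(\nabla^2f(\tilde\pi)-\nabla^2f(\pi)\big)w+O(E+U)=O(s^pr+E+U).
\]
Here $s^pr\le U$, since $r\le s$ and $p\le1$. The vector on the left belongs to $\partial F(\tilde x)$. By Proposition~\ref{known}(i) we conclude that $\|\G(x^{k+1})\|\lesssim E+U\lesssim\alpha r+r^{\gamma/q}$.
\end{proof}

The term $U$ is the cost of the drift. Under \eqref{structure} and with exact Hessians, $B$ annihilates $\tilde\pi-\pi$ and $\nabla^2f$ is constant on $\X$, so the drift $\tilde\pi-\pi$ contributes nothing to $Bz$.

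Lemma~\ref{onestep} need not give a decrease of either the distance or the residual. We therefore use a combination of the two.

\begin{theorem}\label{upper}
Let \eqref{prob} be of class $\CC(p,q)$ at $\ox$ with $p,q\in(0,1]$, and let $\tau_R>1$. Then every Newton sequence starting sufficiently close to $\ox$ converges to some $x^*\in\X$, and
\[
\|x^k-x^*\|\lesssim2^{-\tau_R^k},\qquad r_{k+1}\lesssim r_k^{\tau_D},\qquad\|\G(x^{k+1})\|\lesssim\|\G(x^k)\|^{\tau_G}.
\]
\end{theorem}
\begin{proof}
Put $\tau:=\tau_R$ and $\lambda:=q\rho/(\tau-q)$. Then $\lambda\ge q$ because $\tau\le q+\rho$. We claim that $\lambda\gamma/q\ge\tau$, that is, $\rho\gamma\ge\tau(\tau-q)$. This is clear if $\gamma\ge\tau$. Otherwise $pq<\gamma<\tau\le\beta$ by \eqref{conseq}, and \eqref{ident} gives $\rho\gamma\ge pq\beta=\beta(\beta-q)\ge\tau(\tau-q)$.

Define $V_k:=\max\{r_k,\|\G(x^k)\|^\lambda\}$. Then $\alpha_kr_k\lesssim V_k^{1+\rho/\lambda}=V_k^{\tau/q}$. As long as Lemma~\ref{onestep} applies, we get
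\[
r_{k+1}\lesssim V_k^\tau+V_k^\sigma\lesssim V_k^\tau,\qquad\|\G(x^{k+1})\|^\lambda\lesssim V_k^{\lambda\tau/q}+V_k^{\lambda\gamma/q}\lesssim V_k^\tau.
\]
Hence there is a constant $M>0$ with $MV_{k+1}\le(MV_k)^\tau$, and so $MV_k\le(MV_0)^{\tau^k}$. The total length of these steps is $O\big(\sum_k(MV_0)^{\omega\tau^k}\big)$, which tends to zero as $x^0\to\ox$. By induction, the lemma applies for all $k$ if $x^0$ is close enough to $\ox$. The sequence then converges to a point of $\X$, and the first estimate holds once $(MV_0)^\omega\le\frac12$. The other two follow from Lemma~\ref{onestep} together with $\alpha_k\lesssim r_k^\rho$ and $r_k\lesssim\|\G(x^k)\|^q$.
\end{proof}

We next recall the {\em globalized method} \cite[Algorithm~1]{MYZZ}, which makes sense for every $\rho>0$. It computes a trial point $\hat x^k\in\dom g$ satisfying the accuracy condition in \eqref{inexact} and uses constants $c_1,c_2\in(0,1)$ and $C>F(x^0)$. For $k\ge1$ the trial point is {\em accepted directly} if $F(\hat x^k)\le C$ and $\|\G(\hat x^k)\|\le c_1\vartheta_k$. Here $\vartheta_k$ is the residual at the last directly accepted iterate, or at $x^0$ if there is none. Otherwise the step size $t$ is reduced from $t=1$ until
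\begin{equation}\label{armijo}
F\big(x^k+t(\hat x^k-x^k)\big)\le F(x^k)-c_2\alpha_kt\|\hat x^k-x^k\|^2.
\end{equation}

\begin{corollary}\label{global}
Suppose that the matrices and trial points of the globalized method satisfy \eqref{inexact}. Let $\ox$ be a limiting point of its directly accepted iterates, let \eqref{prob} be of class $\CC(p,q)$ at $\ox$, and let $\tau_G>1$. Then the method eventually takes unit steps and converges to $\ox$ with the orders \eqref{orders}.
\end{corollary}
\begin{proof}
Start from a directly accepted iterate close to $\ox$. By the proof of Theorem~\ref{upper}, successive unit steps stay as close to $\ox$ as we wish. Since $\tau_G>1$, each of them multiplies the residual by at most $c_1$. The inequality $F(\hat x^k)\le C$ holds by the continuity of $F$ on $\dom g$. By induction, all later trial points are accepted directly, and Theorem~\ref{upper} applies.
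\end{proof}

\section{Convex Problems with Prescribed Newton Iterates}\label{sec:real}

To prove exactness we need a single problem on which the drift recurs infinitely often. We choose the iterates first and then build the loss function around them, as is done in other contexts in \cite{CGT,BP}. Our iterates lie above successive vertices of a planar solution set. Each of them can be separated from all the others and from the solution set, which allows us to treat each step by its own convex function.

Throughout this section $p\in[0,1]$, $q\in(0,1]$, and $q(1+p)\ge1$. Write the points of $\R^4$ as $x=(u,v,y)\in\R\times\R\times\R^2$, and let $\e_u,\e_v$ be the first two unit vectors. Consider numbers $u_k,v_k\ge0$ and $s_k,\theta_k>0$ with $t_k:=u_k+v_k>0$. We call them {\em admissible} if $s_0,\theta_0\le\frac1{10}$ and
\[
t_k\le\theta_k^2s_k,\qquad\max\Big\{\frac{t_{k+1}}{t_k},\frac{s_{k+1}}{s_k},\frac{\theta_{k+1}}{\theta_k}\Big\}\le\frac1{10}\quad\mbox{for all }k.
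\]
For admissible data put
\[
y^k:=s_k(1,\theta_k),\qquad x^k:=(u_k,v_k,y^k),\qquad a_k:=(1,1,2\theta_k,-1),\qquad\ell_k:=t_k/2.
\]
Let $Y$ be the closed convex hull of $\{y^k\}$ and $X:=\{0\}\times\{0\}\times Y$. Then $x^k\to0\in X$ and $\dist(x^k;X)\asymp t_k$.

\begin{lemma}\label{separate}
We have $\|d^k\|\lesssim s_k$ and $D_k:=-\ip{a_k}{d^k}\asymp\theta_ks_k$. If $\|a-a_k\|\le\theta_k^2$, then
\[
\ip{a}{z-x^k}\le-\ell_k\quad\mbox{for all }z\in Z_k:=X\cup\{x^j\mid j\ne k\}.
\]
\end{lemma}
\begin{proof}
Let $n_k:=(2\theta_k,-1)$, so that $\ip{n_k}{y^j}=s_j(2\theta_k-\theta_j)$. For $j\ne k$ and $i:=\min\{j,k\}$, admissibility gives
\begin{equation}\label{geom}
\ip{n_k}{y^j-y^k}\le-0.8\,\theta_is_i\quad\mbox{and}\quad\|x^j-x^k\|\le1.2\,s_i.
\end{equation}
The first two assertions follow, since $0.8\,\theta_ks_k\le D_k\le t_k+\theta_ks_k$. By \eqref{geom}, the closed convex set $\{y\mid\ip{n_k}{y-y^k}\le-\frac12\theta_k\|y-y^k\|\}$ contains every $y^j$, and so it contains $Y$.

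Suppose that $z=(u,v,y)\in X$ or that $z=x^j$ with $j>k$. The last two coordinates contribute at most $(\theta_k^2-\theta_k/2)\|y-y^k\|\le0$ to $\ip{a}{z-x^k}$. The first two contribute at most $-0.9\,t_k+1.1\,\theta_k^2t_k\le-\ell_k$. For $z=x^j$ with $j<k$, we get from \eqref{geom} that
\[
\ip{a}{x^j-x^k}\le t_j-0.8\,\theta_js_j+1.2\,\theta_k^2s_j\le-\tfrac12\theta_js_j\le-\ell_k.\qedhere
\]
\end{proof}

Fix a $C^\infty$ function $\zeta\colon\R\to[-1,1]$ supported in $(-\frac14,\frac14)$ with $\zeta(\xi)=\xi$ near $0$. Fix also convex $C^\infty$ functions $\Phi$ and $\Psi$ that vanish on $(-\infty,-1]$, are affine on $[1,\infty)$, and satisfy
\[
\Phi''=1\mbox{ on }[-\tfrac14,\tfrac14],\quad\Phi'(0)=\tfrac12,\qquad\Psi''\ge|\zeta''|,\quad\Psi''(0)=0,\quad\Psi'(0)>0.
\]
They are obtained by integrating suitable nonnegative bump functions twice.

Our loss functions are built from terms $h_k\ell_k^2\,T(M_k(x-x^k)/\ell_k)$. Here $T$ is one of finitely many functions with bounded second and third derivatives, and the linear maps $M_k$ are uniformly bounded. The Hessian of such a term is $O(h_k)$ and has Lipschitz constant $O(h_k/\ell_k)$, hence $p$-H\"older constant $O(h_k\ell_k^{-p})$. Each term will vanish at the origin together with its gradient, and we will always have
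\begin{equation}\label{summable}
h_k=O(\theta_kt_k^p).
\end{equation}
Since $\sum_k\theta_k<\infty$, such a series can be differentiated twice termwise, and its sum has a bounded $p$-H\"older continuous Hessian.

The next lemma corrects small errors in the Newton steps. The gradients it produces do not depend on those errors, which matters because $\alpha_k$ depends on the gradient.

\begin{lemma}\label{steer}
Let $\lambda_k:=\theta_kt_k^{1+p}$, and let $w_k\in\R^4$ satisfy $\|w_k\|\le\theta_k^2\lambda_k$ for $k\ge k_0$. Then there is a convex function $f_1\ge0$ with a bounded $p$-H\"older continuous Hessian such that $f_1=0$ on $X$ and
\[
\nabla f_1(x^k)=\lambda_ka_k,\qquad\nabla f_1(x^k)+\nabla^2f_1(x^k)d^k=w_k,\qquad f_1(x^k)\lesssim\lambda_kt_k\qquad(k\ge k_0).
\]
\end{lemma}
\begin{proof}
Fix $k\ge k_0$ and put $a':=a_k-w_k/\lambda_k$ and $h:=-\lambda_k/\ip{a'}{d^k}$. Lemma~\ref{separate} with $z=x^{k+1}$ gives $0<h\ell_k\le\lambda_k$. Set
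\[
\lambda':=\lambda_k-\tfrac12h\ell_k\in[\tfrac12\lambda_k,\lambda_k],\qquad a'':=a_k+\frac{h\ell_k}{2\lambda'}\cdot\frac{w_k}{\lambda_k},
\]
and consider the nonnegative convex function
\[
\phi_k(x):=h\ell_k^2\,\Phi\Big(\frac{\ip{a'}{x-x^k}}{\ell_k}\Big)+\frac{\lambda'\ell_k}{\Psi'(0)}\,\Psi\Big(\frac{\ip{a''}{x-x^k}}{\ell_k}\Big).
\]
Both $a'$ and $a''$ lie within $\theta_k^2$ of $a_k$. By Lemma~\ref{separate}, $\phi_k$ vanishes on $Z_k$ with all its derivatives. Furthermore,
\[
\nabla\phi_k(x^k)=\tfrac12h\ell_ka'+\lambda'a''=\lambda_ka_k,\qquad\nabla^2\phi_k(x^k)d^k=-\lambda_ka'=w_k-\lambda_ka_k,
\]
and $\phi_k(x^k)\lesssim\lambda_kt_k$. Both terms satisfy \eqref{summable}, so we can take $f_1:=\sum_{k\ge k_0}\phi_k$.
\end{proof}

Let $m:=(1+q)/(2q)\ge1$. We use the two regularizers
\[
g_1(x):=\tfrac{q}{1+q}|v|^{1+1/q}+\delta_Y(y),\qquad g_2(x):=\delta_{\{u\ge|v|^m\}}(u,v)+\delta_Y(y).
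\]
For either choice of $g$, the function $F_0:=\frac12u^2+g$ vanishes on $X$ and is positive elsewhere. Since $2m=1+1/q\ge2$, it satisfies
\begin{equation}\label{F0}
F_0(x)\gtrsim\dist(x;X)^{1+1/q}\quad\mbox{near }0.
\end{equation}
A {\em regularization rule} is a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. It prescribes $\alpha_k:=\varphi(\|\G(x^k)\|)$, and \eqref{alpha} is a special case.

In case (I) below the drift pushes the iterate in a direction of positive curvature of $f$, and in case (II) it pushes in a direction from $N$. These cases correspond to the two terms in \eqref{rplus}.

\begin{proposition}\label{realize}
Take admissible data, a regularization rule $\varphi$, and $g\in\{g_1,g_2\}$ with $x^k\in\dom g$ for all $k$. Put $\Gamma_k:=\dist(0;\partial F_0(x^k))$ and suppose that
\begin{equation}\label{small}
\varphi(2\Gamma_k)\,s_k\lesssim\theta_k^4t_k^{1+p}.
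\end{equation}
Suppose also that one of the following holds:
\begin{itemize}
\item[\bf(I)] $u_{k+1}\lesssim\theta_k^7t_k^ps_k$ and $\dist(0;\partial g(x^{k+1}))\lesssim\theta_k^4t_k^{1+p}$;
\item[\bf(II)] $g=g_1$, $u_k\equiv0$, and $v_{k+1}^{1/q}\lesssim\theta_k^7(t_k^{1+2p}s_k)^{1/2}$.
\end{itemize}
Then there are $f$ and $k_0$ such that \eqref{prob} satisfies Assumption~{\rm\ref{standing}}, has $\X=X$, is of class $\CC(p,q)$ at $0$, and has $\{x^k\}_{k\ge k_0}$ as an exact Newton sequence for the rule $\varphi$. Along this sequence,
\begin{equation}\label{extra}
\|\G(x^k)\|\le2\Gamma_k,\qquad\nabla f(x^k)=u_k\e_u+o(t_k^{1+p}),\qquad F(x^k)=(1+o(1))F_0(x^k).
\end{equation}
\end{proposition}
\begin{proof}
We take $k_0$ sufficiently large; the implied constants do not depend on it. Define
\[
(\e,P_k,\ve_k):=(\e_u,u_{k+1},\theta_k)\ \mbox{ in case (I)},\qquad(\e,P_k,\ve_k):=(\e_v,v_{k+1}^{1/q},\theta_k^4t_k^p)\ \mbox{ in case (II)},
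\]
and let $b_k:=P_k/D_k$. Recall that $D_k\asymp\theta_ks_k$. Using $P_k\le t_k$ in case (I) and $t_k\le s_k$ in case (II), we obtain
\begin{equation}\label{bk}
b_k\lesssim\theta_k^6t_k^p,\qquad b_k/\ve_k\to0,\qquad b_k^2D_k/\ve_k\lesssim\theta_k^4t_k^{1+p}.
\end{equation}
Introduce the affine functions $\chi_k:=\ip{\e}{x-x^k}/\ell_k$ and $\xi_k:=\ip{a_k}{x-x^k}/\ell_k$. With $K:=2\max|\zeta'|^4$, put
\[
\psi_k:=\ell_k^2\Big(b_k\big[\zeta(\chi_k)\zeta(\xi_k)+\Psi(\xi_k)\big]+K\frac{b_k^2}{\ve_k}\Phi(\xi_k)\Big).
\]
For fixed $\chi_k$, this expression is convex in $\xi_k$ and vanishes for $\xi_k\le-1$. Thus $\psi_k\ge0$, and $\psi_k$ vanishes on $Z_k$ with all its derivatives.

We claim that $\psi_k+\ve_k\ell_k^2\Phi(\chi_k)$ is convex for large $k$. Divide it by $\ell_k^2$ and regard it as a function of $(\chi_k,\xi_k)$. Outside $[-\frac14,\frac14]^2$ its Hessian is diagonal with nonnegative entries. Inside this square the diagonal entries are at least $\ve_k/2$ and $Kb_k^2/\ve_k$, while the square of the off-diagonal entry is at most $Kb_k^2/2$. This proves the claim. The same argument shows that $\psi_k+\frac12\ve_k\ell_k^2\chi_k^2$ is convex. In case (I) this means that $\psi_k+\frac12\theta_ku^2$ is convex.

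Since $\sum_k\theta_k<1$, it follows that
\[
f_0:=\tfrac12u^2+\sum_{k\ge k_0}\psi_k\ \mbox{ in case (I)},\qquad f_0:=\tfrac12u^2+\sum_{k\ge k_0}\big(\psi_k+\ve_k\ell_k^2\Phi(\chi_k)\big)\ \mbox{ in case (II)}
\]
is convex. All terms of these series satisfy \eqref{summable}. We also have $f_0\ge\frac12u^2$ everywhere and $f_0=0$ on $X$.

Next we evaluate $f_0$ at $x^k$. Among the functions $\psi_j$ only $\psi_k$ contributes. Its value is $O(b_kt_k^2)$, its gradient is $O(b_kt_k)$, and by \eqref{bk}
\[
\nabla^2\psi_k(x^k)d^k=-b_kD_k\e+\Big(b_k\ip{\e}{d^k}-K\frac{b_k^2D_k}{\ve_k}\Big)a_k=-P_k\e+O(\theta_k^4t_k^{1+p}).
\]
In case (II), the term $\ve_j\ell_j^2\Phi(\chi_j)$ vanishes near $x^k$ for $j<k$ and is affine near $x^k$ for $j>k$. Its gradient is everywhere $O(\ve_jt_j)$, and for $j=k$ its Hessian applied to $d^k$ is $O(\ve_kt_k)$. Therefore, in both cases,
\begin{gather*}
f_0(x^k)=\tfrac12u_k^2+O(\theta_k^4t_k^{2+p}),\qquad\nabla f_0(x^k)=u_k\e_u+O(\theta_k^4t_k^{1+p}),\\
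\nabla f_0(x^k)+\nabla^2f_0(x^k)d^k=u_{k+1}\e_u-P_k\e+O(\theta_k^4t_k^{1+p}).
\end{gather*}
The vector $u_{k+1}\e_u-P_k\e$ is zero in case (I) and belongs to $-\partial g(x^{k+1})$ in case (II). So there is $\upsilon_k\in\partial g(x^{k+1})$ with
\begin{equation}\label{almost}
\nabla f_0(x^k)+\nabla^2f_0(x^k)d^k+\upsilon_k=O(\theta_k^4t_k^{1+p}).
\end{equation}

It remains to remove the error. Put $G_k:=\|x^k-\Prox_g(x^k-\nabla f_0(x^k)-\lambda_ka_k)\|$. Proposition~\ref{known}(i) for $F_0$ and the nonexpansiveness of $\Prox_g$ give $G_k\le\Gamma_k+O(\lambda_k)$. By \eqref{F0} and convexity, $\Gamma_k\gtrsim t_k^{1/q}\ge t_k^{1+p}$. Hence $G_k\le2\Gamma_k$ for large $k$. By \eqref{small} and \eqref{almost},
\[
w_k:=-\big(\nabla f_0(x^k)+\nabla^2f_0(x^k)d^k+\upsilon_k+\varphi(G_k)d^k\big)=O(\theta_k^3\lambda_k).
\]
Thus Lemma~\ref{steer} applies for large $k_0$. For $f:=f_0+f_1$ we have $\|\G(x^k)\|=G_k$ and
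\[
0\in\nabla f(x^k)+\big(\nabla^2f(x^k)+\varphi(G_k)I\big)d^k+\partial g(x^{k+1}),
\]
which says that $x^{k+1}$ solves \eqref{sub}. Finally, $F\ge F_0$ with equality on $X$. So $\X=X$, and the metric $q$-subregularity follows from \eqref{F0} and Proposition~\ref{known}(ii). The estimates of $f_0$ and $f_1$ at $x^k$, together with $F_0(x^k)\gtrsim t_k^{2+p}$, give \eqref{extra}.
\end{proof}

\section{Exactness of the Convergence Orders}\label{sec:sharp}

We now show that none of the orders in Theorem~\ref{upper} can be increased. Every tail of an exact Newton sequence is again such a sequence, so the examples may start arbitrarily close to the solution.

\begin{theorem}\label{lower}
Let $p,q\in(0,1]$, $\rho,c,\bar\alpha>0$, and $\tau\ge1$, where $\tau>1$ if $p=q=1$. In each of the following situations there are a problem of class $\CC(p,q)$ at $0$ in at most four variables and an exact Newton sequence $x^k\to0$ with the stated property.
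\begin{itemize}
\item[\bf(i)] If $\tau>\tau_R$, then $r_{k+1}\gtrsim r_k^\tau$ for all $k$.
\item[\bf(ii)] If $\tau>\tau_D$, then $r_{k+1}\gtrsim r_k^\tau$ for infinitely many $k$.
\item[\bf(iii)] If $\tau>\tau_G$, then $\|\G(x^{k+1})\|\gtrsim\|\G(x^k)\|^\tau$ for infinitely many $k$.
\end{itemize}
\end{theorem}
\begin{proof}
The first three cases are one-dimensional, with a small $x^0>0$. In each of them the iterates are positive and decreasing. Their limit is a solution by the optimality condition for \eqref{sub}, and hence equals $0$.

\smallskip
{\em Case 1: $\beta\le1$.} Let $g=0$, $f(0)=f'(0)=0$, and $f''(x)=\min\{|x|^p,1\}$. This problem is of class $\CC(p,q)$ because $1+p\le1/q$. We have $\G=f'$ and $x^{k+1}\ge\frac{p}{1+p}x^k$, which gives all three properties.

\smallskip
{\em Case 2: $\tau\ge q+\rho$.} Let $f=0$ and $g(x)=\frac q{1+q}|x|^{1+1/q}$. Then $\G(x)\asymp x^{1/q}$ for small $x>0$, and $(x^{k+1})^{1/q}=\alpha_k(x^k-x^{k+1})$. Hence $x^{k+1}\ge\min\{x^k/2,(\alpha_kx^k/2)^q\}\gtrsim(x^k)^\tau$, which again gives all three properties.

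\smallskip
From now on assume that $\beta>1$ and $\tau<q+\rho$.

\smallskip
{\em Case 3: $\tau>q(1+\rho)$.} We prove (ii). Note that $q<1<q+\rho$. Given $x^{2j}$, let $\alpha$ be the value of \eqref{alpha} at $x^{2j}$ for the problem of Case~2. Put
\[
x^{2j+1}:=z_j:=\frac{\alpha x^{2j}}{1+\alpha},\qquad\alpha':=c(z_j/2)^\rho,\qquad x^{2j+2}:=\min\{z_j/2,z'\},
\]
where $z'\in(0,z_j)$ solves $(z')^{1/q}=\alpha'(z_j-z')$. Since $z_j^q\lesssim(x^{2j})^{q+\rho}$, we have $z_j^q<x^{2j}/2$ if $x^0$ is small. The intervals $(z_j/2,z_j^q)$ are then disjoint. Let $f=0$, and let $g$ be the even convex function with $g(0)=0$ whose derivative is $z_j$ on the $j$th interval and $x^{1/q}$ almost everywhere else on $(0,\infty)$. As $g'(x)\ge x^{1/q}$, the problem is of class $\CC(p,q)$.

The point $\Prox_g(x^{2j})\in[x^{2j}/2,x^{2j})$ is the same as in Case~2. Thus $\alpha_{2j}=\alpha$, and $\alpha(x^{2j}-z_j)=z_j=g'(z_j)$. Next, $\partial g(z_j/2)=[(z_j/2)^{1/q},z_j]$. This gives $\G(z_j)=z_j/2$, $\alpha_{2j+1}=\alpha'$, and $\alpha'(z_j-x^{2j+2})\in\partial g(x^{2j+2})$. So $\{x^k\}$ is an exact Newton sequence, and $x^{2j+2}\ge\min\{z_j/2,(\alpha'z_j/2)^q\}\gtrsim z_j^\tau$.

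\smallskip
It remains to prove (i) and (ii) when $\tau>\sigma$, and (iii) when $\tau>\gamma$. Either inequality forces $\rho>pq$, since otherwise $\min\{\sigma,\gamma\}\ge q+\rho$ by \eqref{ident}. Therefore
\[
\omega_0:=\gamma/q-p=1+p-\rho/q<1.
\]
We apply Proposition~\ref{realize} to the rule \eqref{alpha}. We take $\theta_k:=t_k^\eta$ and, unless stated otherwise, $s_k:=t_k^\omega$. Here $\omega\in(\max\{0,\omega_0\},1)$ is chosen first and $\eta>0$ is then taken sufficiently small. The constant $\kappa>0$ below and $t_0$ are chosen last, small enough to make the data admissible. Since $\omega>\omega_0$, condition \eqref{small} holds whenever $s_k=t_k^\omega$ and $\Gamma_k\lesssim t_k^{1/q}$.

\smallskip
{\em Case 4: $\tau>\sigma_2$.} Take $g=g_2$, $v_{k+1}:=\kappa v_k^\tau$, and $u_k:=v_k^m$, so that $t_k\asymp v_k$. The cone $\partial g_2(x^k)$ contains $0$ and $u_k(-1,mv_k^{m-1},0,0)$. Hence $\Gamma_k\le mv_k^{2m-1}=mv_k^{1/q}$. We have $m\tau>m\sigma_2=\gamma/q$, and $m\tau>p$ because $p=q=\tau=1$ is excluded. So we can choose $\omega<m\tau-p$, and then (I) holds. For the resulting problem $r_k\asymp v_k$. Also $\|\G(x^k)\|\asymp v_k^{1/q}$ by \eqref{extra} and Proposition~\ref{known}(ii). This gives all three properties.

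\smallskip
In the last two cases $1\le\tau\le\sigma_2$. Thus $\gamma\ge(1+q)/2\ge pq$ and $\omega_0\ge0$.

\smallskip
{\em Case 5: $\sigma_1<\tau\le\sigma_2$.} Take $g=g_1$, $u_k:=0$, and $v_{k+1}:=\kappa v_k^\tau$. Then $\Gamma_k=t_k^{1/q}$. Since $2\sigma_1/q-1-2p=\omega_0$, we can choose $\omega<2\tau/q-1-2p$, and then (II) holds. As $r_k=v_k$, we obtain (i) and (ii).

\smallskip
{\em Case 6: $\gamma<\tau\le\sigma_2$.} We prove (iii). Here $q<1$ and $pq<\gamma<\beta$. Decreasing $\tau$ only strengthens the assertion, so we may assume that $\tau<\beta$. By \eqref{ident} we have $\rho\tau>\rho\gamma>pq\beta$. Choose $\beta'>\beta$ with $\rho\tau>pq\beta'$, and choose $\omega<\tau/q-p$. Take $g=g_1$. For even $k$ let $u_k:=0$, $s_k:=t_k^\omega$, and
\[
u_{k+1}:=t_k^{\tau/q},\qquad v_{k+1}:=t_k^{\beta'},\qquad s_{k+1}:=t_{k+1}^{1-2\eta},\qquad v_{k+2}:=t_{k+1}^{3/\omega}.
\]
These data are admissible for small $\eta$ and $t_0$, because $\tau/q>1$ and $\beta'>1$.

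Condition (I) holds at even indices since $\tau/q>p+\omega$ and $\beta'/q>1+p$. It holds at odd indices since $u_{k+2}=0$ and $v_{k+2}^{1/q}\le t_{k+1}^3$. For even $k$ we have $\Gamma_k=t_k^{1/q}$ and
\[
\Gamma_{k+1}\le u_{k+1}+v_{k+1}^{1/q}\le2t_k^{\tau/q}\le2t_{k+1}^{\tau/(q\beta')}.
\]
As $\rho\tau/(q\beta')>p$, condition \eqref{small} holds at all indices.

Since $g_1$ does not depend on $u$, the first coordinates of $\G$ and $\nabla f$ coincide. For even $k$ we have $t_{k+1}^{1+p}\lesssim u_{k+1}+v_{k+1}^{1/q}\le2u_{k+1}$. Thus \eqref{extra} yields, for large even $k$,
\[
\|\G(x^{k+1})\|\gtrsim u_{k+1}=t_k^{\tau/q}\gtrsim\|\G(x^k)\|^\tau.\qedhere
\]
\end{proof}

When $\tau_G>1$, the same examples show that Corollary~\ref{global} is exact for the globalized method. Case~1 does not occur, and it suffices to check \eqref{armijo} with $t=1$ for large $k$. In Cases~2 and~3 this follows from the subgradient inequality, since $f=0$. In Cases~4--6 the formulas for $u_k$ and $v_k$ give $F_0(x^{k+1})\le F_0(x^k)/2$. Moreover, $\alpha_k\|d^k\|^2\lesssim t_k^{1+p+\omega}=o(F_0(x^k))$ by \eqref{small}, \eqref{F0}, and $p+\omega>\gamma/q>1/q$. Now apply \eqref{extra}.

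The next corollary specializes the results to Lipschitzian Hessians. An order is called {\em guaranteed} if it is achieved, on every problem of the class, by all exact Newton sequences starting sufficiently close to $\ox$.

\begin{corollary}\label{ranges}
On the class $\CC(1,q)$, an order greater than one is guaranteed
\begin{itemize}
\item[\bf(i)] for the iterates {\rm(}R-order{\rm)} if and only if $1-q<\rho<\min\{5q-2,\frac{5q-1}{2}\}$;
\item[\bf(ii)] for the distance {\rm(}Q-order{\rm)} if and only if $\frac1q-1<\rho<\min\{5q-2,\frac{5q-1}{2}\}$;
\item[\bf(iii)] for the residual {\rm(}Q-order{\rm)} if and only if $1-q<\rho<3q-1$.
\end{itemize}
Some $\rho$ satisfies {\rm(ii)} if and only if $q>(1+\sqrt{21})/10$, and some $\rho$ satisfies both {\rm(ii)} and {\rm(iii)} if and only if $q>1/\sqrt3$. If $q<(1+\sqrt{21})/10$, then for every $\rho$ there is a problem of the class on which the distance does not converge Q-superlinearly.
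\end{corollary}
\begin{proof}
For $p=1$ we have $\gamma=3q-\rho$, $\sigma_1=(5q-\rho)/2$, and $\sigma_2=2(3q-\rho)/(1+q)$. The three ranges are thus the conditions $\tau_R>1$, $\tau_D>1$, and $\tau_G>1$, and Theorems~\ref{upper} and~\ref{lower} apply. The range in (ii) is nonempty if and only if $5q^2-q-1>0$ and $5q^2+q-2>0$, and the first inequality implies the second. The intersection of (ii) and (iii) is $\frac1q-1<\rho<3q-1$. Finally, if $5q^2-q-1<0$, then $\tau_D<1$ for every $\rho$, and we use Theorem~\ref{lower}(ii) with $\tau=1$.
\end{proof}

When one of the numbers \eqref{orders} equals one, Theorem~\ref{lower} excludes every order above one. We do not decide in general whether the convergence in this borderline case is still superlinear.

\section{Non-Lipschitzian Hessians without Structural Assumptions}\label{sec:nonlip}

We return to the role of \eqref{structure} under metric subregularity. For $q=1$ the three orders coincide and equal $1+p-|\rho-p|$. By Corollary~\ref{global}, the structure is therefore unnecessary if the Hessian is H\"older continuous with an exponent $p>\rho/2$, whereas \eqref{LWorder} requires $\rho<p+p/(1+p)$. Below the exponent $\rho/2$, the conclusion of \cite[Theorem~5.1]{MYZZ} can fail for unstructured losses.

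\begin{theorem}
Let $p\in(0,1)$ and $\rho>2p$. Then there are a problem of class $\CC(p,1)$ at $0\in\R^4$, a number $\kappa\in(0,1)$, and starting points arbitrarily close to $0$ with the following property. The globalized method with exact Hessians and exact subproblem solutions takes only unit steps, converges to $0$, and satisfies
\[
\dist(x^{k+1};\X)=\kappa\,\dist(x^k;\X)>0\quad\mbox{for all }k.
\]
\end{theorem}
\begin{proof}
Since $\sigma_2=1+2p-\rho<1$, Case~4 of Theorem~\ref{lower} applies with $q=\tau=1$. Choose $\omega<1-p$ so close to $1-p$ that $\rho+2\omega>2$. Then $u_k=v_k$, $r_k=\sqrt2\,v_k$, and $v_{k+1}=\kappa v_k$. By \eqref{extra},
\[
F(x^k)-F(x^{k+1})=\tfrac12\big(1-\kappa^2+o(1)\big)v_k^2,\qquad\alpha_k\|d^k\|^2\lesssim v_k^{\rho+2\omega}=o(v_k^2).
\]
Hence \eqref{armijo} holds with $t=1$ for large $k$. Started from any such $x^k$, the method follows the prescribed sequence whether or not its trial points are accepted directly.
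\end{proof}

Lee and Wright \cite{LW} obtain superlinear convergence for a uniformly continuous Hessian when the regularization decays sufficiently slowly. Our last result shows that the required decay must depend on the problem.

\begin{theorem}
For every regularization rule $\varphi$ there are a problem of class $\CC(0,1)$ at $0$ in at most four variables and an exact Newton sequence $x^k\to0$ for this rule such that $\limsup_{k\to\infty}r_{k+1}/r_k>0$.
\end{theorem}
\begin{proof}
If $\varphi(0+)>0$, take $f(x)=x^2/2$ and $g=0$ on $\R$. Then $x^{k+1}=\alpha_kx^k/(1+\alpha_k)$, and the assertion follows.

Suppose that $\varphi(0+)=0$. We apply Proposition~\ref{realize} with $p=0$, $q=1$, and
\[
g=g_1,\qquad v_k:=0,\qquad\theta_k:=10^{-k-1},\qquad s_k:=\theta_k^{-7}u_k.
\]
For even $k$ put $u_{k+1}:=10^{-8}u_k$, so that $s_{k+1}=s_k/10$. Choose the numbers $u_k>0$ with even indices successively, so small that the data are admissible and $\varphi(2u_k)\le\theta_{k+1}^{11}$. Since $\Gamma_k=u_k=t_k$, condition \eqref{small} holds for all $k$. Condition (I) holds because $u_{k+1}\le u_k=\theta_k^7s_k$ and $0\in\partial g_1(x^{k+1})$. For the resulting problem, $r_{k+1}=10^{-8}r_k$ at every even index $k\ge k_0$.
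\end{proof}

\end{document}
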